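# The Price of Determinism for Local Planning in $q_\pi$-realizable Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Under linear $q_\pi$-realizability, an unconstrained Markov decision process can be solved with $\tilde O(\epsilon^{-2})$ simulator queries, and the returned policy is deterministic. For constrained problems (CMDPs), the planner of Tian, Yang and Szepesvári (2024) makes $\tilde O(\epsilon^{-3})$ queries and returns a randomized mixture. We show that either loss can be removed, but not both.

A planner that returns a uniform mixture of $K$ deterministic policies needs $\Omega\big((1-\gamma)^{-4}\epsilon^{-3}/K\big)$ queries, for all $K$ up to order $(1-\gamma)^{-1}\epsilon^{-1}$. This holds with three features, two actions, one constraint and a large Slater constant, even when some optimal policy is deterministic. With $d$ features the bound gains a factor $d$, up to logarithms. We match the dependence on $\epsilon$ and $K$, up to logarithms, for every exactly $q_\pi$-realizable CMDP. Thus $\epsilon^{-3}$ is the minimax rate for deterministic policies, and each random bit allowed to the policy halves this rate until it reaches $\epsilon^{-2}$.

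## 1 Introduction

A constrained Markov decision process asks for a policy that earns high reward while keeping a second expected return above a threshold (Altman, 1999). The second return often measures safety. In such applications a deterministic policy is attractive, since it can be inspected and reproduced. A mixture, in contrast, may satisfy the constraint only on average over a draw made before the episode starts.

For large state spaces, a standard assumption is $q_\pi$-realizability: the action-value function of every policy is linear in $d$ known features. With local access to a simulator and no constraint, CAPI-QPI-Plan (Weisz et al., 2022) returns a deterministic $\epsilon$-optimal policy after $\tilde O(\epsilon^{-2})$ queries. Tian et al. (2024) extended this approach to CMDPs. Their Confident-NPG-CMDP returns a uniform mixture of softmax policies after $\tilde O(\epsilon^{-3})$ queries.

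One would like to recover both properties of the unconstrained planner. Some CMDPs have no good deterministic policy, so the fair comparison is with the best feasible policy of the required form. We show that a statistical obstacle remains even when an optimal deterministic policy exists, and we determine its size.

Call a uniform mixture of $K$ deterministic policies a *$K$-mixture*, and write $H=1/(1-\gamma)$. Our contributions are the following.

- **A lower bound.** For $K\le H/(31\epsilon)$, finding a $K$-mixture with suboptimality and constraint violation at most $\epsilon$ takes $\Omega(H^4/(K\epsilon^3))$ queries with three features. When $H/(K\epsilon)$ exceeds an absolute constant, it takes $\tilde\Omega(dH^4/(K\epsilon^3))$ queries with $d$ features (Theorems 1 and 2).
- **An upper bound matching in $\epsilon$ and $K$.** For every exactly $q_\pi$-realizable CMDP, $\tilde O\big(\mathrm{poly}(d,H)(\epsilon^{-2}+\epsilon^{-3}/K)\big)$ local-access queries suffice, with no Slater condition (Theorem 3).
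- **A threshold for strict feasibility.** For $K\le H/(31\epsilon)$, no finite query budget guarantees an $\epsilon$-optimal $K$-mixture with zero violation. For $K\ge 8H/\epsilon$, a budget of order $\epsilon^{-2}$ does (Theorem 4).

Our planner is query-efficient but uses exhaustive search. Its dependence on $d$ and $H$ does not match the lower bound.

## 2 Related works

For tabular CMDPs with a generative model, Vaswani et al. (2022) proved matching bounds of order $\epsilon^{-2}$. For linear CMDPs, Liu et al. (2025) obtained $\tilde O(d^2H^4\epsilon^{-2})$ queries under relaxed feasibility. They also proved a lower bound of $\Omega(d^2H^5\zeta^{-2}\epsilon^{-2})$ under strict feasibility, where $\zeta$ is the Slater constant. Their output is a $K$-mixture with $K$ of order $\epsilon^{-2}$. Our hard instances are linear CMDPs, so their rate cannot be kept unless $K$ is at least of order $1/\epsilon$, up to logarithms.

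Under $q_\pi$-realizability without constraints, Weisz et al. (2022) gave the bounds $\tilde O(d^2H^6\epsilon^{-2})$ and $\Omega(d^2H^3\epsilon^{-2})$. With a constraint, Tian et al. (2024) gave $\tilde O(d^2H^{11}\zeta^{-3}\epsilon^{-3})$ for relaxed feasibility and $\tilde O(d^2H^{14}\zeta^{-6}\epsilon^{-3})$ for strict feasibility.

Deterministic policies for CMDPs have mostly been studied with a known model. Exact optimization is NP-hard (Feinberg, 2000), and McMahan (2024) gave an approximation scheme for history-dependent policies. In atomless models, deterministic policies lose nothing (Feinberg and Piunovskiy, 2019). For chance constraints, Lu and Yi (2026) proved a sample lower bound for deterministic policies that is quadratic in the inverse margin. Derandomization of classifiers was studied by Cotter et al. (2019) and Larsen et al. (2024). We know of no earlier result that separates the accuracy exponents of deterministic and randomized planning in CMDPs.

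Our proofs use several established ideas. The lower bounds combine paired perturbations (Paninski, 2008), Assouad's method, and moment matching for the absolute value (Lepski et al., 1999; Cai and Low, 2011). The upper bound separates large and small items, as knapsack algorithms do (Ibarra and Kim, 1975), and eliminates hypotheses by average Bellman errors (Jiang et al., 2017). From Weisz et al. (2023) we take the idea that realizability forces linearity on the states where actions matter, and that a failed linearity test is informative. Lemma 2 is a discounted, exact counterpart of their admissible-realizability lemma.

## 3 Problem formulation

### Constrained MDP

A CMDP $(\mathcal S,\mathcal A,P,r,c,\gamma,b,s_0)$ has countably many states, named by positive integers, and actions $\mathcal A=\{1,\dots,A\}$. The functions $r$ and $c$ take values in $[0,1]$, and $b\ge0$. For $g\in\{r,c\}$, let $q^g_\pi$ be the discounted action-value function of $\pi$, and let $v^g_\pi$ be its value at $s_0$.

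A policy is *feasible* if $v^c_\pi\ge b$. An optimal policy $\pi^*$ maximizes $v^r_\pi$ among feasible policies. The Slater constant is $\zeta=\max_\pi v^c_\pi-b$.

**Assumption 1 ($q_\pi$-realizability).** There are $B\ge1$ and features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi(s,a)\|_2\le1$ such that, for every stationary randomized $\pi$ and $g\in\{r,c\}$,
$$q^g_\pi=\langle\phi,w^g_\pi\rangle\quad\text{for some }\|w^g_\pi\|_2\le B .$$

A query at $(s,a)$ returns $r(s,a)$, $c(s,a)$ and a state drawn from $P(\cdot|s,a)$, with its features. Under *local access*, $s$ must be $s_0$ or a state returned earlier. A *generative model* allows any $s$. A planner has *budget* $T$ if it never makes more than $T$ queries. The planner's own randomness is unrestricted.

A **$K$-mixture** $\bar\pi$ is a list of $K$ stationary deterministic policies, with repetitions allowed. One is drawn uniformly and followed forever, so $v^g_{\bar\pi}$ is the average of their values. A $1$-mixture is a deterministic policy, and a $2^j$-mixture uses $j$ fair bits.

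We assume that a feasible $K$-mixture exists, and write $v_K^*$ for the supremum of $v^r$ over feasible $K$-mixtures. A $K$-mixture is **$(\epsilon,\Delta)$-accurate** if
$$v^r_{\bar\pi}\ge v^*_K-\epsilon\qquad\text{and}\qquad v^c_{\bar\pi}\ge b-\Delta .$$
*Relaxed feasibility* is the case $\Delta=\epsilon$, and *strict feasibility* is the case $\Delta=0$. If some optimal policy is deterministic, then $v^*_K=v^r_{\pi^*}$ and these are the criteria of Tian et al. (2024).

### Notations

We write $H=1/(1-\gamma)$ and $[n]=\{1,\dots,n\}$. The indicator of a state $s$ is $\mathbf 1_s$, and TV is total variation distance. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide logarithms of the problem parameters, including $A$, $B$ and the inverse failure probability. They hide no dependence on the number of states.

## 4 Quota-CMDP, a hard family for $K$-mixtures

### 4.1 The construction

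The agent meets one random item and accepts or rejects it. It is paid for accepting, and the constraint caps the probability of accepting.

Fix $\gamma\ge1/2$, integers $k,N\ge1$, a probability $p\in\{1-\gamma,1\}$, numbers $0\le\theta\le\beta\le1/2$, and a matrix $\xi\in[-\beta,\beta]^{k\times N}$. Only $\xi$ is hidden from the planner.

The states are $s_0$, *hubs* $h_1,\dots,h_k$, *items* $(i,+)$ and $(i,-)$ for $i\in[N]$, and absorbing states $\top$ and $\bot$. There are $\max\{k,2\}$ actions.

- Every action at $h_j$ leads back to $h_j$ with probability $1-p$, and to item $(i,\pm)$ with probability $p(1\pm\xi_{ji})/(2N)$.
- Action $j$ at $s_0$ has the same transition law as hub $h_{\min\{j,k\}}$.
- At an item, action 1 (*accept*) leads to $\top$. Every other action leads to $\bot$.
- The reward is 1 for accepting and at $\top$, and 0 elsewhere. The constraint function is $c=1-r$.

Give the feature $e_j$ to the pairs with the transition law of $h_j$, the feature $e_{k+1}$ to the pairs with reward 1, and $e_{k+2}$ to the rest. Pairs with equal features have equal rewards and transitions. Hence this is a linear CMDP, and Assumption 1 holds with $d=k+2$ and $B=H\sqrt d$.

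The item arrives at a geometric time that is independent of its identity. A policy that accepts every item therefore has reward value
$$\kappa=\frac{H\gamma p}{1-\gamma+\gamma p}\ge\frac H3 .$$
We set $b=H-\kappa(1-\theta)/2$. Since $v^c=H-v^r$, a policy is feasible exactly when $v^r\le\kappa(1-\theta)/2$. Rejecting every item shows that $\zeta\ge H/12$.

### 4.2 The number of accepted items is forced

Let a deterministic policy $\pi$ choose hub $j$ and accept the set of items $I$. Put $\sigma_i=\mathbb 1\{(i,-)\in I\}-\mathbb 1\{(i,+)\in I\}$. Then
$$v^r_\pi=\frac\kappa2\Big(\frac{|I|}N-F(\pi)\Big),\qquad F(\pi)=\frac1N\sum_{i=1}^N\sigma_i\xi_{ji}\in[-\beta,\beta].\tag{1}$$
The term $F(\pi)$ is the quota saved by preferring the less likely item of each pair. For a mixture, $F(\bar\pi)$ denotes the average over its components.

Call the instance *solvable* if $\frac1N\sum_i\sigma_i\xi_{ji}=\theta$ for some $j$ and some $\sigma\in\{\pm1\}^N$.

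**Lemma 1.** A solvable instance has an optimal policy that is deterministic. If also $\Delta\le\epsilon$ and
$$2\beta+6\epsilon/H<1/(KN),\tag{2}$$
then every $(\epsilon,\Delta)$-accurate $K$-mixture satisfies $F(\bar\pi)\ge\theta-6\Delta/H$.

A randomized policy can meet the quota by accepting every item with probability $(1-\theta)/2$. A $K$-mixture can change the first term of (1) only in steps of $1/(KN)$. It must therefore make the fine adjustment by learning which items are less likely.

## 5 Relaxed feasibility requires $\epsilon^{-3}/K$ queries

Both theorems in this section hold with a generative model, and with everything except $P$ known to the planner.

**Theorem 1.** Let $\gamma\ge1/2$ and $0<\Delta\le\epsilon\le H/(31K)$. There is a family of two-action CMDPs satisfying Assumption 1 with $d=3$ and $B=\sqrt3H$, each with $\zeta\ge H/12$ and a deterministic optimal policy, for which the following holds. If a planner with budget $T$ returns an $(\epsilon,\Delta)$-accurate $K$-mixture with probability at least $3/4$ on every member, then
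$$T\ge 2^{-21}\,\frac{H^4}{K\epsilon\Delta^2}.$$

To gain a factor $d$, we hide one useful hub among decoys whose perturbations have the same low-order moments.

**Theorem 2.** There are absolute constants $c_0,L_0>0$ with the following property. Let $d\ge6$, $\gamma\ge1/2$, $0<\Delta\le\epsilon$ and $L=H/(K\epsilon)\ge L_0$. Then the statement of Theorem 1 holds for a family with $d$ features, $d-2$ actions and $B=H\sqrt d$, with the bound
$$T\ge \frac{c_0\,dH^4}{K\epsilon\Delta^2\,(\ln L)^{9/2}}.$$

**Remark 1:** With $K=1$ and $\Delta=\epsilon$, the bound is of order $\epsilon^{-3}$. So a single constraint rules out a guarantee like that of CAPI-QPI-Plan, even on instances where randomization adds no value.

**Remark 2:** Memory does not remove the obstacle. For $p=1$, a deterministic history-dependent policy is described by a hub and an accepted set, so (1) still applies. The proof of Theorem 1 then gives $T\ge2^{-21}H^3/(K\epsilon\Delta^2)$. For $K=2^j$, this covers every policy that uses at most $j$ fair bits in total.

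## 6 Mixture-Plan matches the lower bound in $\epsilon$ and $K$

There are too many deterministic policies to evaluate them all. We show that a class of complexity about $1/(K\epsilon)$ is enough, and that this class can be evaluated uniformly.

### 6.1 States where actions matter

Call $s$ *active* if $q^g_\pi(s,\cdot)$ is nonconstant for some stationary randomized $\pi$ and some $g\in\{r,c\}$. For bounded $f:\mathcal S\to\mathbb R$, define
$$G_\pi f(s,a)=\mathbb E_\pi\Big[\sum_{t\ge1}\gamma^tf(S_t)\,\Big|\,S_0=s,A_0=a\Big].$$

**Lemma 2.** Under Assumption 1, let $f$ be bounded and zero outside the active states. Then for every stationary $\mu$ there is $\vartheta\in\mathbb R^d$ with $G_\mu f=\langle\phi,\vartheta\rangle$.

### 6.2 A small class of deterministic policies

Let $0<\Delta\le\epsilon\le H$ and $\eta=1/\lceil16H^2/\Delta\rceil$. Let $W$ be an $\eta$-net of the Euclidean ball of radius $B$, with $|W|\le(3B/\eta)^d$.

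A policy in the class $\Pi_E$ is given by vectors $w,w'\in W$, an integer $t\ge0$, and at most $E$ *exceptions*. An exception is a state with a prescribed action. At any other state $s$, the policy is greedy for $\langle\phi(s,\cdot),w'\rangle$ if $s\le t$, and for $\langle\phi(s,\cdot),w\rangle$ if $s>t$. Ties go to the smallest action.

**Lemma 3.** Under Assumption 1, let $E=\lfloor12dH^3/(K\epsilon)\rfloor$. For every $K$-mixture $\pi^\circ$ there is a $K$-mixture $\bar\pi$ with components in $\Pi_E$ such that
$$v^r_{\bar\pi}\ge v^r_{\pi^\circ}-\epsilon/2,\qquad v^c_{\bar\pi}\ge v^c_{\pi^\circ}-\Delta/4 .$$
If $K\ge4H/\epsilon$, the same holds with $E=0$ and with $\pi^\circ$ an arbitrary policy.

### 6.3 Evaluating the whole class

**Lemma 4.** Let $\Pi$ be a countable class of stationary deterministic policies that induces at most $(n+1)^\nu$ action patterns on any $n$ states, for all $n\ge1$. Let $0<\alpha\le H$ and $\delta\in(0,1)$. Under Assumption 1, the subroutine Evaluate of Appendix C has local-access budget $\tilde O\big(d^4H^7(\nu+d)\alpha^{-2}\big)$. With probability at least $1-\delta$, its estimates satisfy
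$$|\hat v^g_\pi-v^g_\pi|\le\alpha\qquad\text{for all }\pi\in\Pi,\ g\in\{r,c\}.$$

**Algorithm 1 (Mixture-Plan).**

1. Choose $E$ as in Lemma 3, and run Evaluate on $\Pi_E$ with $\alpha=\Delta/4$.
2. Estimate the values of a mixture by averaging the estimates of its components.
3. Among the $K$-mixtures over $\Pi_E$ with $\hat v^c\ge b-\Delta/2$, return one with the largest $\hat v^r$.

**Theorem 3.** Under Assumption 1, let $0<\Delta\le\epsilon\le H$. With probability at least $1-\delta$, Mixture-Plan returns an $(\epsilon,\Delta)$-accurate $K$-mixture. Its local-access budget is
$$\tilde O\Big(\frac{d^5H^7}{\Delta^2}\Big(1+\frac{H^3}{K\epsilon}\Big)\Big).$$
If $K\ge4H/\epsilon$, then with $E=0$ the budget is $\tilde O(d^5H^7\Delta^{-2})$. In that case it suffices that some policy is feasible, and the guarantee holds with $v^r_{\pi^*}$ in place of $v_K^*$.

**Remark 3:** Fix $d\ge3$, $A\ge2$, $\gamma\ge1/2$ and $B\ge\sqrt3H$. For $K\le H/(31\epsilon)$, Theorems 1 and 3 give the minimax query complexity $\tilde\Theta\big(1/(K\epsilon\Delta^2)\big)$. Under relaxed feasibility this is $\tilde\Theta(\epsilon^{-3}/K)$.

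## 7 Strict feasibility has a threshold at $K\asymp H/\epsilon$

**Theorem 4.** Let $0<\epsilon\le H$.

1. Let $\gamma\ge1/2$ and $K\le H/(31\epsilon)$. No planner with a finite budget returns an $(\epsilon,0)$-accurate $K$-mixture with probability $3/4$ on all CMDPs satisfying Assumption 1. This remains true for $d=3$, $A=2$, $B=\sqrt3H$, $\zeta\ge H/12$ and instances with a deterministic optimal policy.
2. Let $K\ge8H/\epsilon$, let Assumption 1 hold, and let $\zeta>0$ be known. A local-access budget of $\tilde O(d^5H^9\zeta^{-2}\epsilon^{-2})$ suffices to return, with probability at least $1-\delta$, a feasible $K$-mixture with $v^r_{\bar\pi}\ge v^r_{\pi^*}-\epsilon$.

**Remark 4:** Tian et al. (2024) obtain strict feasibility by raising the threshold slightly. The cost is small because the optimal value is a Lipschitz function of the threshold under Slater's condition. The value $v^*_K$ can jump when the threshold moves, so this step fails for small $K$.

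## 8 A discussion on memory, computation and remaining gaps

The output of Mixture-Plan consists of at most $12dH^3/\epsilon$ exceptions in total, together with $2K$ vectors and $K$ integers. Every search over policies is finite, because only the actions at visited states matter. These searches may still take exponential time.

Confident-NPG-CMDP keeps three advantages over our planner. It is computationally efficient, it tolerates misspecification, and its dependence on $d$ is better. Our lower bounds hold with misspecification too, since they hold without it. They do not apply to mixtures of softmax policies.

For fixed $\gamma$, we leave the coefficient of $\epsilon^{-3}/K$ between $d$ and $d^5$. The exponent of $H$ in that term lies between 4 and 10.

## 9 Conclusion

In exactly $q_\pi$-realizable CMDPs, the accuracy exponent depends on how much randomness the returned policy may use. The $\epsilon^{-3}$ rate of Tian et al. (2024) can be lowered to $\epsilon^{-2}$ with about $\log_2(H/\epsilon)$ random bits. It can also be attained by a deterministic policy that competes with the best feasible deterministic policy, and then it cannot be lowered. Between these extremes, the rate is $\epsilon^{-3}/K$ up to logarithms.

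## Appendix A. The lower bounds

### A.1 Proof of Lemma 1

The hub and signs in the definition of solvability give a deterministic policy with $|I|=N$ and $F=\theta$. By (1), its reward value is $\kappa(1-\theta)/2$, the largest feasible value. So it is optimal.

Let an accurate mixture accept $n$ items, summed over its components. Since $2/\kappa\le6/H$, equation (1) gives
$$1-\theta-\frac{6\epsilon}H\le\frac n{KN}-F(\bar\pi)\le1-\theta+\frac{6\Delta}H .$$
Hence $|n/(KN)-1|\le2\beta+6\epsilon/H<1/(KN)$. As $n$ is an integer, $n=KN$. The right inequality now gives the claim. ∎

### A.2 Proof of Theorem 1

Take $k=1$, $\theta=\beta=12\Delta/H$ and $N=\lfloor H/(31K\epsilon)\rfloor\ge H/(62K\epsilon)$. Then $\beta\le1/2$. Condition (2) holds because its left side is at most $30\epsilon/H$. Draw $\xi$ uniformly from $\{\pm\beta\}^N$. Every such instance is solvable.

By Lemma 1, the output has $F\ge\beta/2$ with probability at least $3/4$, and $F\ge-\beta$ always. Let $\bar\sigma_i\in[-1,1]$ be the average of $\sigma_i$ over its components. Then
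$$\frac18\le\frac{\mathbb E F}{\beta}=\frac1N\sum_{i=1}^N\mathbb E[\bar\sigma_i\xi_i/\beta].$$

Fix $i$ and the other coordinates of $\xi$. Let $\mathbb P_\pm$ be the laws of the planner's run when $\xi_i=\pm\beta$. The conditional value of the $i$-th term is
$$\tfrac12(\mathbb E_+\bar\sigma_i-\mathbb E_-\bar\sigma_i)\le\mathrm{TV}(\mathbb P_+,\mathbb P_-).$$
Each query contributes relative entropy at most
$$\frac{p\beta}N\ln\frac{1+\beta}{1-\beta}\le\frac{4p\beta^2}N .$$
The chain rule and Pinsker's inequality give $1/8\le\sqrt{2Tp\beta^2/N}$. Therefore
$$T\ge\frac N{128p\beta^2}\ge\frac{H^3}{62\cdot128\cdot144\;pK\epsilon\Delta^2}\ge2^{-21}\frac{H^3}{pK\epsilon\Delta^2}.$$
Take $p=1/H$ for the theorem, and $p=1$ for Remark 2. ∎

### A.3 Proof of Theorem 2

**Two laws with matching moments.** Let $m=\lceil\log_2L\rceil$ and $Y=\mathrm{Bin}(2m,1/2)-m$. Each parity of $Y$ has probability $1/2$. Let $\mathbb E_0$ and $\mathbb E_1$ denote expectation given that $Y$ is even and odd, respectively. With $\mathcal Df(y)=2f(y)-f(y-1)-f(y+1)$,
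$$\mathbb E_0f(Y)-\mathbb E_1f(Y)=\frac2{4^m}\sum_y(-1)^y\binom{2m}{m+y}f(y)=\frac2{4^m}\,\mathcal D^mf(0).$$
Thus the two laws have the same moments of every order below $2m$.

Put $M_e=\mathbb E_e|Y|$. For $f(y)=|y|$ we have $\mathcal Df=-2\cdot\mathbb 1\{y=0\}$, so
$$\chi:=M_1-M_0=4^{1-m}\binom{2m-2}{m-1}\ge\frac1{2\sqrt m}.$$

**Parameters.** Set $k=d-2$, $p=1/H$, and
$$u=\frac{48\Delta}{\chi H},\qquad\beta=mu\le\frac{96m^{3/2}\Delta}H,\qquad N=\Big\lfloor\frac L{200m^{3/2}}\Big\rfloor .$$
The left side of (2) is at most $198m^{3/2}\epsilon/H$. So (2) holds, and in particular $\beta\le1/2$.

As $L\to\infty$ we have $N/m^3\to\infty$. For large $L_0$ we can therefore choose an integer $t$ of the same parity as $N$ with
$$N(M_1-\chi/4)\le t\le N(M_1-\chi/8).$$
Put $\theta=ut/N\in[0,\beta]$.

**The instances.** A *row of type $e$* consists of $N$ independent copies of $Y$ conditioned on parity $e$. Call it *typical* if
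$$\Big|\frac1N\sum_i|Y_i|-M_e\Big|\le\frac\chi8$$
and, when $e=1$, at least $m$ entries equal $\pm1$.

Since $\mathbb E_eY^2\le m$, Chebyshev's inequality bounds the probability that the displayed condition fails by $256m^2/N$. For odd $Y$, the most likely value of $|Y|$ is 1, so the number of entries $\pm1$ is binomial with mean at least $N/m$. Hence, for large $L_0$, a row of either type is typical with probability at least $0.99$.

Draw $J$ uniformly from $[k]$. Row $J$ of $\xi$ is $u$ times a row of type 1, and every other row is $u$ times a row of type 0. The rows are independent, and each is conditioned on being typical.

These instances are solvable. In row $J$, the numbers $|Y_i|$ are at most $m$, and at least $m$ of them equal 1. So every integer between 0 and $\sum_i|Y_i|$ is a subset sum. One such integer is $(\sum_i|Y_i|-t)/2$. Starting from $\sigma_i=\operatorname{sign}Y_i$ and flipping the signs on that subset gives $\sum_i\sigma_iY_i=t$.

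**An accurate output identifies $J$.** We have $6\Delta/H=u\chi/8$. By Lemma 1, an accurate mixture has
$$F\ge u(M_1-3\chi/8)=u(M_0+5\chi/8).$$
If a fraction $x$ of its components choose hub $J$, typicality gives $F\le u(M_0+\chi/8+x\chi)$. Thus $x\ge1/2$. At most two hubs can be chosen by half of the components of a mixture.

**Short samples do not distinguish the types.** Let $n_0=\lfloor N/(4p\beta^2)\rfloor\ge1$. Compare $n_0$ transitions from a hub under the two types, at first without conditioning on typicality.

Condition on which transitions reach items, and on the pair indices of those items. This information is independent of the row. Pair $i$ then supplies $n_i\sim\mathrm{Bin}(n_0,p/N)$ signs. Given $Y_i$, their density with respect to uniform signs is
$$\prod_{j\le n_i}(1+uY_ix_j)=\sum_{S\subseteq[n_i]}(uY_i)^{|S|}\prod_{j\in S}x_j .$$

Average over $Y_i$ under each type and subtract. The terms with $|S|<2m$ cancel, and every other coefficient is at most $2\beta^{|S|}$ in absolute value. By Cauchy–Schwarz and orthonormality of the products, the TV distance for pair $i$ is at most
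$$\Big(\sum_{l\ge2m}\binom{n_i}l\beta^{2l}\Big)^{1/2}.$$

The pairs are conditionally independent, and $\mathbb E\binom{n_i}l\le(n_0p/N)^l$. Summing over pairs and applying Jensen's inequality bounds the total distance by
$$N\Big(\sum_{l\ge2m}4^{-l}\Big)^{1/2}\le2N4^{-m}\le\frac2L .$$
Conditioning on typicality adds at most $0.02$. For large $L_0$, the distance is at most $0.1$.

**Conclusion.** Suppose $T\le kn_0/10$. Run the planner on a reference instance in which all rows are typical of type 0, independently of $J$. Generate the answers of each hub in advance. Queries at $s_0$ count as queries to the corresponding hub.

At most $k/10$ hubs receive more than $n_0$ queries in the reference run, so $J$ is among them with probability at most $0.1$. Couple this run with the true run so that they share the planner's randomness and the answers of all hubs other than $J$. By the previous step, we can also make the first $n_0$ answers of hub $J$ agree with probability at least $0.9$.

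The two runs then coincide with probability at least $0.8$. In the reference run, half of the output's components choose $J$ with probability at most $2/k$. So the true run succeeds with probability at most $0.2+2/k\le0.7$, a contradiction.

Hence $T>kn_0/10$. Substituting $N$, $p$ and $\beta$ gives the theorem. ∎

## Appendix B. The small policy class

We use the performance difference identities. For stationary $\pi,\pi'$ and $f(s)=\sum_a(\pi(a|s)-\pi'(a|s))\,q^g_\pi(s,a)$,
$$q^g_\pi-q^g_{\pi'}=G_{\pi'}f,\qquad v^g_\pi-v^g_{\pi'}=\sum_so_{\pi'}(s)f(s).\tag{3}$$
Here $o_\pi(s)=\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(S_t=s\mid S_0=s_0)$, which has total mass $H$.

### B.1 Proof of Lemma 2

The space $\mathcal V=\{\langle\phi,w\rangle:w\in\mathbb R^d\}$ is finite-dimensional, so it is closed under pointwise limits. Since $G_\mu f=\sum_sf(s)G_\mu\mathbf 1_s$ pointwise, it suffices to show that $G_\mu\mathbf 1_s\in\mathcal V$ for active $s$.

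First suppose that $q^g_\mu(s,\cdot)$ is nonconstant for some $g$. Choose an action $a$ whose value differs from the average of $q^g_\mu(s,\cdot)$ under $\mu(\cdot|s)$. Let $\pi$ play $a$ at $s$ and agree with $\mu$ elsewhere. By (3),
$$q^g_\pi-q^g_\mu=x\,G_\mu\mathbf 1_s,\qquad x=q^g_\pi(s,a)-\sum_{a'}\mu(a'|s)\,q^g_\pi(s,a').$$
If $x=0$, then $q^g_\pi=q^g_\mu$, and the choice of $a$ gives $x\ne0$. So $x\ne0$, and $G_\mu\mathbf 1_s\in\mathcal V$.

In general, choose $\pi,g,a,a'$ with $q^g_\pi(s,a)\ne q^g_\pi(s,a')$. Let $\mu_t=(1-t)\mu+t\pi$, mixing at each state. The Neumann series for $q^g_{\mu_t}$ and $G_{\mu_t}\mathbf 1_s$ converge locally uniformly on
$$\{t\in\mathbb C:\gamma(|t|+|1-t|)<1\},$$
a connected open set containing $[0,1]$. Both are therefore analytic in $t$.

The function $q^g_{\mu_t}(s,a)-q^g_{\mu_t}(s,a')$ is nonzero at $t=1$, so it is nonzero along some sequence $t\downarrow0$. Along this sequence, $G_{\mu_t}\mathbf 1_s\in\mathcal V$ by the first case. The limit $G_\mu\mathbf 1_s$ also lies in $\mathcal V$. ∎

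### B.2 The influence of a state

**Lemma 5.** There is a measure $\rho$ on $\mathcal S$ with $\rho(\mathcal S)\le3dH^3$ such that, for all stationary $\pi,\pi'$ and $g\in\{r,c\}$,
$$|v^g_\pi-v^g_{\pi'}|\le\rho\big(\{s:\pi(\cdot|s)\ne\pi'(\cdot|s)\}\big).$$

*Proof.* Within the span of the features, choose a basis $\phi(z_1),\dots,\phi(z_{d'})$ whose absolute determinant is at least half the supremum over such bases. By Cramer's rule, every feature has coordinates in $[-2,2]$ in this basis.

Fix a stationary $\mu$. For active $s$ and any pair $z$, Lemma 2 gives
$$\gamma P(s|z)\le G_\mu\mathbf 1_s(z)\le2\sum_iG_\mu\mathbf 1_s(z_i).$$
The flow equation for $o_{\pi'}$ then gives, for active $s$,
$$H\,o_{\pi'}(s)\le\rho(s):=H\,\mathbb 1\{s=s_0\}+2H^2\sum_iG_\mu\mathbf 1_s(z_i).$$
Define $\rho$ by this formula on all states. Its mass is at most $H+2dH^3\le3dH^3$.

In (3) we have $|f|\le H$, and $f(s)=0$ unless $s$ is active and the policies differ at $s$. This proves the bound. ∎

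### B.3 Proof of Lemma 3

Let $\pi^\circ_1,\dots,\pi^\circ_K$ be the components of $\pi^\circ$. The set $X=\{s:\rho(s)>K\epsilon/4\}$ has at most $E$ elements. Let $\mathcal M_l$ be the MDP in which policies must agree with $\pi^\circ_l$ on $X$.

**Nearly greedy policies.** For $\lambda\in\{0,\eta,2\eta,\dots,1\}$, put $g_\lambda=(1-\lambda)r+\lambda c$. Let $Q_{l,\lambda}$ be the action-value function, for reward $g_\lambda$, of an optimal stationary policy of $\mathcal M_l$. That policy is also a policy of the original CMDP. So $Q_{l,\lambda}$ is linear in $\phi$, with a weight of norm at most $B$. Choose $w_{l,\lambda}\in W$ within distance $\eta$ of this weight.

Since $|g_\lambda-g_{\lambda+\eta}|\le\eta$, we have $\|Q_{l,\lambda}-Q_{l,\lambda+\eta}\|_\infty\le\eta H$. Hence both $\langle\phi,w_{l,\lambda}\rangle$ and $\langle\phi,w_{l,\lambda+\eta}\rangle$ are within $2\eta H$ of $Q_{l,\lambda}$.

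Consider a policy that agrees with $\pi^\circ_l$ on $X$ and is greedy for one of these two vectors at every other state. At each state it loses at most $4\eta H$ in $Q_{l,\lambda}$. By (3), it is within $4\eta H^2\le\Delta/4$ of optimal in $\mathcal M_l$. In particular, its $g_\lambda$-value is at least that of $\pi_l^\circ$ minus $\Delta/4$.

For a mixture $\bar\pi$, write $x=v^r_{\bar\pi}-v^r_{\pi^\circ}$ and $y=v^c_{\bar\pi}-v^c_{\pi^\circ}$. If every component has the form just described, for a common $\lambda$, then
$$(1-\lambda)x+\lambda y\ge-\Delta/4.\tag{4}$$
For $\lambda=1$ the same holds, using only the vectors $w_{l,1}$.

**A path with small steps.** Choose $t_0$ with $\rho(\{s>t_0\})\le K\epsilon/4$. Component $l$ always keeps the exceptions given by $\pi^\circ_l$ on $X$. Start with it greedy for $w_{l,0}$ elsewhere.

For $\lambda=0,\eta,\dots,1-\eta$ in turn, go through the components $l=1,\dots,K$. Switch component $l$ from $w_{l,\lambda}$ to $w_{l,\lambda+\eta}$ at states $1,2,\dots,t_0$ one at a time, and then at all remaining states.

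This gives a finite sequence of $K$-mixtures over $\Pi_E$. Each step changes one component on a set of $\rho$-mass at most $K\epsilon/4$. By Lemma 5, it changes $x$ by at most $\epsilon/4$.

By (4), every mixture in the sequence has $\max\{x,y\}\ge-\Delta/4$. The first has $x\ge-\Delta/4$, and the last has $y\ge-\Delta/4$. Take the earliest mixture with $y\ge-\Delta/4$. Either it is the first, or its predecessor has $x\ge-\Delta/4$. In both cases,
$$x\ge-\Delta/4-\epsilon/4\ge-\epsilon/2 .$$

**The case $K\ge4H/\epsilon$.** Take $X=\emptyset$. Then (4) holds against every policy $\pi^\circ$. Switch a whole component at each step, which changes $x$ by at most $H/K\le\epsilon/4$. The rest of the argument is unchanged. ∎

## Appendix C. The Evaluate subroutine

In this appendix, $\mu$ is the policy that always plays action 1, and $G=G_\mu$.

### C.1 Gathering data

For a deterministic $\pi$, a *$\pi$-sample* $(\sigma,Z,S')$ is drawn as follows.

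1. Run $\pi$ from $s_0$ for $t\ge0$ transitions, where $t$ has probability $(1-\gamma)\gamma^t$. The final state $S$ has law $o_\pi/H$.
2. Choose $(\sigma,Z)$ uniformly from $\big(3,(s_0,1)\big)$, $\big(3H,(S,\pi(S))\big)$ and $\big(-3H,(S,1)\big)$.
3. Start with the pair $Z$ and continue with $\mu$, for $t'\ge1$ transitions in total, where $t'$ has probability $(1-\gamma)\gamma^{t'-1}$. Call the final state $S'$, and query $(S',1)$ to observe its rewards.

For bounded $f$, the third step gives
$$\mathbb E[\gamma Hf(S')\mid\sigma,Z]=Gf(Z).\tag{5}$$

**Lemma 6.** Let $Q:\mathcal S\times\mathcal A\to\mathbb R$ be bounded, and put $f(s)=Q(s,\pi(s))-Q(s,1)$. For a $\pi$-sample,
$$\mathbb E\big[\sigma\big(Q(Z)-\gamma Hf(S')\big)\big]=Q(s_0,\pi(s_0)).$$

*Proof.* Put $\mathcal E=Q-Gf$. By (5), the left side equals
$$\mathcal E(s_0,1)+\sum_so_\pi(s)\big(\mathcal E(s,\pi(s))-\mathcal E(s,1)\big).$$
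Let $h(s)=f(s)+Gf(s,1)$, so that $Gf(s,a)=\gamma\sum_{s'}P(s'|s,a)h(s')$. Then
$$\mathcal E(s,\pi(s))-\mathcal E(s,1)=h(s)-\gamma\sum_{s'}P(s'|s,\pi(s))h(s').$$
The sum therefore telescopes to $h(s_0)$. Finally, $\mathcal E(s_0,1)+h(s_0)=Q(s_0,\pi(s_0))$. ∎

### C.2 The subroutine

Let $D$ be the smallest integer $D\ge2$ for which
$$2^D>(1+DU^2)^d,\qquad\text{where}\quad R=2\sqrt{2D},\quad\tau=\frac\alpha{4R^2},\quad U=\frac{12H^2B}\tau .\tag{6}$$
Then $D=\tilde O(d)$ and $R\ge4$. For a large absolute constant $C$, let $n$ be the smallest positive integer with
$$n\ge CH^6\tau^{-2}\big(\nu\ln(n+1)+d\ln(5U)+\ln(D/\delta)\big).$$

Phase $i$ selects a policy $\pi_i$ and draws $n$ independent $\pi_i$-samples. With $\hat{\mathbb E}_i$ denoting their average, define
$$\begin{aligned}
x_i&=\hat{\mathbb E}_i[\sigma\phi(Z)],\\
y_i(\pi)&=\gamma H\,\hat{\mathbb E}_i\big[\sigma\big(\phi(S',\pi(S'))-\phi(S',1)\big)\big],\\
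z^g_i&=\hat{\mathbb E}_i\big[\sigma\big(g(Z)+\gamma Hg(S',1)\big)\big].
\end{aligned}$$
Note that $\|x_i\|_2\le3H$ and $\|y_i(\pi)\|_2\le6H^2$.

Let $\mathcal S_i$ consist of $s_0$ and all states seen in the first $i$ phases. For $u\in\mathbb R^d$, put
$$\|u\|_{(i)}=\max\Big\{\frac{\|u\|_2}B,\ \ \max_{s\in\mathcal S_i,\,a}\frac{|\langle\phi(s,a),u\rangle|}H,\ \ \max_{\pi\in\Pi}\min_{\vartheta\in\mathbb R^d}\max_{j\le i}\frac{|\langle y_j(\pi),u\rangle-\langle x_j,\vartheta\rangle|}\tau\Big\},$$
where the last term is zero for $i=0$. That term is a seminorm, and it tests the linearity promised by Lemma 2. So $\|\cdot\|_{(i)}$ is a norm, and it is nondecreasing in $i$.

**Algorithm 2 (Evaluate).** For $i=1,\dots,D^2$:

1. Look for $\pi_i\in\Pi$ and $u_i\in\mathbb R^d$ with
$$\|u_i\|_{(i-1)}\le2,\qquad|\langle x_j-y_j(\pi_i),u_i\rangle|\le4\tau\ \ (j<i),\qquad\langle\phi(s_0,\pi_i(s_0)),u_i\rangle>\alpha.\tag{7}$$
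2. If they exist, run phase $i$ with $\pi_i$ and continue.
3. Otherwise stop. For each $\pi$ and $g$, let $\hat w$ be the vector of least Euclidean norm with
$$\|\hat w\|_{(i-1)}\le1,\qquad|\langle x_j-y_j(\pi),\hat w\rangle-z^g_j|\le2\tau\ \ (j<i),\tag{8}$$
and report $\hat v^g_\pi=\langle\phi(s_0,\pi(s_0)),\hat w\rangle$.

The subroutine declares failure if (8) has no solution, if all $D^2$ phases are run, or if a sampled length $t$ or $t'$ exceeds $1+H\ln(4nD^2/\delta)$. The last event has probability at most $\delta/2$. Below we analyze the untruncated samples and add this probability at the end.

### C.3 Two tools

The first tool is the usual uniform deviation bound. It follows from symmetrization, the maximal inequality for finite classes, and bounded differences (Boucheron et al., 2013).

Let $X_1,\dots,X_n$ be independent. Let $\mathcal F$ be a countable class of functions, bounded in absolute value by $M$, with at most $\Gamma$ distinct value vectors on any $n$ points. Then, with probability at least $1-\delta'$,
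$$\sup_{f\in\mathcal F}\Big|\frac1n\sum_t\big(f(X_t)-\mathbb Ef(X_t)\big)\Big|\le5M\sqrt{\frac{\ln(2\Gamma/\delta')}n}.\tag{9}$$

The second tool is a form of the elliptical potential argument.

**Lemma 7.** Let $M$ be a $D\times D$ matrix of rank at most $d$, with entries bounded in absolute value by $U$. Suppose that $|M_{ij}|\le1$ for $i<j$ and $|M_{jj}|\ge\sqrt{2D}$ for all $j$. Then $2^D\le(1+DU^2)^d$.

*Proof.* An orthonormal basis of the column space gives $M_{ij}=\langle a_i,b_j\rangle$ in dimension at most $d$, with $\|a_i\|_2\le1$ and $\|b_j\|_2^2\le DU^2$.

Let $\Sigma_j=U^{-2}I+\sum_{i<j}a_ia_i^\top$. Then $b_j^\top\Sigma_jb_j\le2D$, and Cauchy–Schwarz gives $a_j^\top\Sigma_j^{-1}a_j\ge1$. Hence $\det\Sigma_{j+1}\ge2\det\Sigma_j$. On the other hand, $\det\Sigma_{D+1}/\det\Sigma_1\le(1+DU^2)^d$. ∎

### C.4 Proof of Lemma 4

**Concentration.** Let $\mathcal W$ be the set of all weights $w^g_{\pi'}$ in Assumption 1. For $\pi\in\Pi$ and $w\in\mathcal W$, the function
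$$f_{\pi,w}(s)=\langle\phi(s,\pi(s))-\phi(s,1),w\rangle$$
is bounded by $H$ and vanishes outside the active states. By Lemma 2, $Gf_{\pi,w}=\langle\phi,\vartheta_{\pi,w}\rangle$ for some $\vartheta_{\pi,w}$. For $w=w^g_\pi$, identity (3) shows that this function is $q^g_\pi-q^g_\mu$.

With probability at least $1-\delta/2$, the following hold in every phase $i$ that is run.

- **(a)** $|\langle y_i(\pi),w\rangle-\langle x_i,\vartheta_{\pi,w}\rangle|\le\tau$ for all $\pi\in\Pi$ and $w\in\mathcal W$.
- **(b)** $|z^g_i-\langle x_i,w^g_\mu\rangle|\le\tau$ for $g\in\{r,c\}$.
- **(c)** If $\|u_i\|_{(i)}\le R$, then $\langle x_i-y_i(\pi_i),u_i\rangle\ge\alpha/2$.

For (a), condition on the past and on the values of $(\sigma,Z)$ in phase $i$. By (5), the expression is the deviation from its mean of an average of independent variables $\sigma\gamma Hf_{\pi,w}(S')$, each bounded by $3H^3$. This deviation is $12H^2$-Lipschitz in $w$. Take a $\tau/(24H^2)$-net inside $\mathcal W$ with at most $(5U)^d$ points. Then (9), with $\Gamma=(n+1)^\nu(5U)^d$, gives accuracy $\tau/2$ on the net, and (a) follows.

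Statement (b) is Hoeffding's inequality under the same conditioning.

For (c), condition on the past only. Let $Q$ be $\langle\phi,u_i\rangle$ truncated to $[-RH,RH]$. By (7), no truncation occurs at $s_0$. The variable in Lemma 6 thus has mean greater than $\alpha$, and it is bounded by $9RH^3$. By Hoeffding's inequality, its sample average is at least $\alpha-R\tau\ge\alpha/2$. If $\|u_i\|_{(i)}\le R$, no truncation occurs on the sample, so this average equals $\langle x_i-y_i(\pi_i),u_i\rangle$.

The choice of $n$ allows a union bound over the $D^2$ phases. Assume (a), (b) and (c) from now on.

**Accuracy on stopping.** By (a), every $w\in\mathcal W$ has $\|w\|_{(i)}\le1$. By (a) and (b), $w^g_\pi$ solves (8). Hence both vectors $\pm(\hat w-w^g_\pi)$ satisfy the first two conditions of (7) with the policy $\pi$. Since the search failed, neither satisfies the third. Thus $|\hat v^g_\pi-v^g_\pi|\le\alpha$.

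**Every block of phases excludes a vector.** Suppose that all $D^2$ phases are run. Split them into $D$ consecutive blocks of length $D$. We claim that block $l$ contains a phase $j$ with $\|u_j\|_{(lD)}>R$.

Suppose not. Then each $j$ in the block has a vector $\vartheta_j$ with
$$|\langle y_i(\pi_j),u_j\rangle-\langle x_i,\vartheta_j\rangle|\le R\tau\qquad\text{for all }i\le lD .$$
For $i,j$ in the block, put $M_{ij}=\langle x_i,u_j-\vartheta_j\rangle/(2R\tau)$. This matrix has rank at most $d$, and
$$\Big|M_{ij}-\frac{\langle x_i-y_i(\pi_j),u_j\rangle}{2R\tau}\Big|\le\frac12 .$$
Its entries satisfy the three conditions of Lemma 7:

- For $i<j$, (7) gives $|M_{ij}|\le2/R+1/2\le1$.
- By (c), $M_{jj}\ge R-1/2\ge\sqrt{2D}$.
- Since $\|u_j\|_2\le2B$, all entries satisfy $|M_{ij}|\le9H^2B/(R\tau)+1/2\le U$.

Lemma 7 now contradicts (6), which proves the claim.

**There cannot be $D$ blocks.** Let $u^l$ be the vector supplied by the claim in block $l$. By the Hahn–Banach theorem, there is a linear functional $\psi_l$ with
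$$|\psi_l(\cdot)|\le\|\cdot\|_{(lD)}\qquad\text{and}\qquad\psi_l(u^l)>R .$$
The matrix $M'_{ll'}=\psi_l(u^{l'})/2$ has rank at most $d$, and its diagonal entries exceed $\sqrt{2D}$. For $l<l'$, (7) and monotonicity of the norms give $|M'_{ll'}|\le1$. Finally, $\|u\|_2\le2B$ implies $\|u\|_{(i)}\le U$ for every $i$, by taking $\vartheta=0$. So all entries are bounded by $U$.

Lemma 7 again contradicts (6). The subroutine therefore stops before running $D^2$ phases.

**Query count.** There are at most $D^2$ phases, each with $n$ samples of $\tilde O(H)$ queries. Since $\tau=\alpha/(32D)$, the total is $\tilde O\big(d^4H^7(\nu+d)\alpha^{-2}\big)$. ∎

## Appendix D. Relaxed and strict feasibility

### D.1 Proof of Theorem 3

The class $\Pi_E$ is countable. On $n$ states it induces at most $(nA+1)^E(n+1)|W|^2$ action patterns. So Lemma 4 applies with $\nu=\tilde O(E+d)$, which gives both budgets.

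The estimates depend on a policy only through its actions at visited states. They take finitely many values, so the maximum in Algorithm 1 is attained.

Assume that all estimates are $\Delta/4$-accurate. Let $\pi^\circ$ be a feasible $K$-mixture, or any feasible policy in the case $K\ge4H/\epsilon$. The mixture supplied by Lemma 3 has
$$\hat v^c\ge b-\Delta/2\qquad\text{and}\qquad\hat v^r\ge v^r_{\pi^\circ}-\epsilon/2-\Delta/4 .$$
The output therefore satisfies
$$v^c\ge b-3\Delta/4\qquad\text{and}\qquad v^r\ge v^r_{\pi^\circ}-\epsilon/2-\Delta/2\ge v^r_{\pi^\circ}-\epsilon .$$
Take the supremum over $\pi^\circ$. ∎

### D.2 Proof of Theorem 4

For the first part, an $(\epsilon,0)$-accurate mixture is $(\epsilon,\Delta)$-accurate for every $\Delta>0$. Theorem 1 then gives $T\ge2^{-21}H^4/(K\epsilon\Delta^2)$ for all $\Delta\in(0,\epsilon]$. No finite $T$ satisfies this.

For the second part, put $\Delta=\epsilon\zeta/(2H)\le\min\{\zeta,\epsilon/2\}$. Consider the policy that follows a maximizer of $v^c$ with probability $\Delta/\zeta$, and follows $\pi^*$ otherwise. It has
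$$v^c\ge b+\Delta\qquad\text{and}\qquad v^r\ge v^r_{\pi^*}-\epsilon/2 .$$
Apply the second statement of Theorem 3 with threshold $b+\Delta$ and tolerances $(\epsilon/2,\Delta)$. The output has $v^c\ge b$ and $v^r\ge v^r_{\pi^*}-\epsilon$. The budget is $\tilde O(d^5H^7\Delta^{-2})=\tilde O(d^5H^9\zeta^{-2}\epsilon^{-2})$. ∎
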